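# Tail-Risk-Preserving Imitation Learning at the Minimax Rate without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitator that matches an expert's average cost can still have a much heavier tail. Return distribution matching asks it to reproduce the expert's whole cost distribution in first-order Wasserstein distance. With $S$ states, $A$ actions, horizon $H$ and unknown dynamics, the best bound we know for accuracy $\varepsilon$ is $\tilde O(SAH^6/\varepsilon^3)$ demonstrations, and the optimal rate was left open. We show that it is

$$\tilde\Theta\left(H^2/\varepsilon^2+SH^2/\varepsilon\right)$$

for arbitrary history-dependent experts and arbitrary action sets. Our algorithm, Budget-Transport Cloning, stitches demonstrations together while moving a scalar cost budget within a Wasserstein radius that shrinks with the visit count. We first prove that its expected excess Conditional Value-at-Risk (CVaR) is $\tilde O(SH^2/((1-\alpha)N))$ at every level $\alpha$, given $N$ demonstrations. We then prove a high-probability Wasserstein guarantee whose leading term is optimal even with known dynamics. Both guarantees have matching lower bounds up to logarithmic factors.

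## 1 Introduction

Imitation learning builds a policy from demonstrations, and its statistical limits are well understood when only the expected return matters [1, 2, 3]. In a tabular problem with a Markov expert and no access to the environment, the minimax expected suboptimality is $\tilde\Theta(SH^2/N)$ [2]. This guarantee does not protect the tail. A risk-averse expert acts on the cost it has already paid [4]. A Markov clone discards that dependence, so it can have the right mean and the wrong CVaR even with unlimited data.

Lazzati and Metelli [5] therefore proposed matching the return distribution of a history-dependent expert in the Wasserstein distance $W_1$. They gave two algorithms for a known reward. **RS-KT** uses the transition model and needs $O(H^2/\varepsilon^2)$ demonstrations. **RS-BC** uses no model. It clones the expert on a grid of accumulated rewards and needs $\tilde O(SAH^6/\varepsilon^3)$ demonstrations. They gave no lower bound, which leaves the following question: *How many demonstrations does it take to reproduce an expert's return distribution when the dynamics are unknown?*

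We start from an idea that Zhang, Ghosh and Lan [6] used for safe tree search. Their planner carries a cost budget along each path and gives each node a Wasserstein radius that shrinks with its visit count $N(s)$. The Lipschitz property of CVaR then converts this radius into a tail-risk margin. We use the radius as a transport allowance: the imitator may move its own budget by that much in order to join a demonstration.

**First**, we introduce *Budget-Transport Cloning* (BTC). At each step it selects a demonstration with the same state and a nearby budget, adopts that budget, and copies the action. An idealized version of these moves preserves the expert's distribution exactly. As a result, a radius of order $1/N(s)$ is enough, in place of the $1/\sqrt{N(s)}$ needed to estimate a distribution at each state. The difficulty is that the same demonstrations must serve all $H$ steps, so earlier selections bias later ones. We remove this bias with Poisson clocks, and we vary the radius over many scales so that no group of demonstrations is used up.

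**Second**, we control the policy learned from a single dataset. Each decision rests on few demonstrations, yet the total sampling error is only $O(H/\sqrt N)$, with no factor of $S$ or $A$. The proof decouples the data one thin slice at a time and shows that each slice contracts the error.

In summary, we determine two minimax rates up to logarithms: (i) that of the excess CVaR of an imitator, and (ii) that of return distribution matching. Imitating the entire distribution costs as much as imitating the mean, plus the cost of estimating one distribution on $[0,H]$.

## 2 Background

**Imitation learning.** Ross and Bagnell [1] identified the quadratic compounding of cloning errors. Rajaraman et al. [2] obtained the tabular minimax rate for the mean, and one of our lower bounds adapts their construction. Foster et al. [3] treat general policy classes, with bounds that grow with the complexity of the class. That complexity is exponential in $H$ for unrestricted history-dependent experts. Risk-sensitive adversarial imitation [7, 8] adds a CVaR criterion at one level. The closest work is [5], from which we take the problem.

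**Tail risk and budgets.** Accumulated cost is a sufficient memory for CVaR and other objectives defined by the return distribution [4, 9]. Recent sample-complexity results concern the optimization of such objectives [10, 11], and [6] concerns planning under CVaR constraints. From [6] we take the combination of a budget, a count-dependent Wasserstein radius and the Lipschitz transfer to CVaR. Our proofs do not rely on its theorems.

**Stitching and resampling.** Artificial trajectories have been assembled from logged transitions for policy evaluation [12, 13]. Block et al. [14] analyze generative cloning through a resampling step that preserves the expert's marginals. Our clock mechanism is the soft local time construction of Popov and Teixeira [15]. Decoupling by random splitting is also classical [16]. The new ingredients are the multiscale schedule, which lets a finite dataset support the clock mechanism, and the contraction argument for the resulting policy.

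## 3 Preliminaries

**MDP.** The state space is $\{1,\dots,S\}$, and the action set $\mathcal A$ is any standard Borel space. An episode starts at $s_1\sim\rho$. At step $h\le H$, action $a_h$ produces $(c_h,s_{h+1})\sim P_h(\cdot\mid s_h,a_h)$, with cost $c_h\in[0,1]$. Rewards are covered by setting $c=1-r$. Write $g_h=\sum_{t<h}c_t$ for the budget spent before step $h$, and $G=g_{H+1}$. A policy $\pi$ may use the whole history and private randomness. We denote its law of $G$ by $\eta^\pi$.

**Imitation.** The learner receives $N$ independent trajectories of an arbitrary expert policy, whose cost law $\eta^E$ has distribution function $F$. It knows neither $\rho$ nor $P$, and it cannot interact with the environment before returning a policy $\hat\pi$. Costs are visible in the demonstrations and during execution. This includes the known deterministic rewards of [5]. The loss is

$$W_1(\eta^{\hat\pi},\eta^E)=\int_0^H\left|\eta^{\hat\pi}([0,x])-F(x)\right|dx .$$

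**CVaR.** For $\alpha\in[0,1)$, we use the representation [17]

$$\mathrm{CVaR}_\alpha(\eta)=\min_{v\in[0,H]}\left\{v+\frac1{1-\alpha}\int(x-v)_+\,\eta(dx)\right\}.\tag{1}$$

It shows that CVaR is concave in $\eta$ and is $(1-\alpha)^{-1}$-Lipschitz for $W_1$.

Throughout, $C$ denotes an absolute constant that may change from line to line. The notation $\tilde O$ hides powers of logarithms of the parameters, including $1/\delta$.

### 3.1 Budget-Transport Cloning

Fix $\delta\in(0,1)$ and a sufficiently large absolute integer $C_0$. Assume $N$ is even, and set

$$\ell=\lceil\ln(8NH/\delta)\rceil,\qquad n=N/4,\qquad k=C_0\ell^4,\qquad k_h=k\cdot\mathrm{low}(h),$$

where $\mathrm{low}(h)$ is the largest power of two dividing $h$. Thus $k_h/k$ runs through $1,2,1,4,1,2,1,8,\dots$. If $N<8kH$, our upper bounds hold for any policy, so we assume $N\ge 8kH$.

Attach independent uniform tie-breakers $\omega_1,\dots,\omega_H\in[0,1]$ to each demonstration. Its *key* at step $h$ is $(s_h,g_h,\omega_h)$. We order the key space $\{1,\dots,S\}\times[0,H]\times[0,1]$ lexicographically.

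The step-$h$ keys of the first $N/2$ demonstrations cut this space into $N/2+1$ half-open intervals. By a fixed rule, group consecutive intervals into *cells*, each containing between $k_h$ and $2k_h$ of them.

> **Algorithm 1: Budget-Transport Cloning**
>
> **Init:** Build the cells. Draw $N'\sim\mathrm{Poisson}(n)$. Let the pool $D$ consist of the next $\min(N',N/2)$ demonstrations.
>
> **In each episode:** Set $b_1=0$. Mark every $\tau\in D$ as unused and give it a fresh clock, uniform on $[0,n]$. For $h=1,\dots,H$:
>
> 1. **Locate:** Observe $s_h$ and draw a uniform $\omega$. Let $X_h$ be the step-$h$ cell containing $(s_h,b_h,\omega)$.
> 2. **Select:** Among the unused demonstrations whose step-$h$ key is in $X_h$, let $\tau_h$ have the smallest clock. Call this clock $\zeta_h$.
> 3. **Update:** Subtract $\zeta_h$ from the clocks of all these demonstrations. Mark $\tau_h$ as used.
> 4. **Act:** Play $a_h(\tau_h)$, observe the cost $c_h$, and set $b_{h+1}=g_h(\tau_h)+c_h$.
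>
> If step 2 finds no demonstration, finish the episode with a fixed action.

The output $\hat\pi$ is determined by the cells and the pool. The clocks are its private randomness.

At a state seen $N(s)$ times, step 4 moves the budget by an average distance of order at most $Hk_h/N(s)$. Most steps use small cells, which keeps the total movement small. The occasional large cells carry the learner away from the demonstrations it has been using.

**Theorem 1 (Expected tail-risk guarantee).** *For every MDP and every expert, the cost law of BTC averaged over training satisfies*

$$W_1\left(\mathbb E\,\eta^{\hat\pi},\eta^E\right)\le \frac{CSH^2\ell^5}{N}.$$

*Consequently, for every $\alpha\in[0,1)$,*

$$\mathbb E\,\mathrm{CVaR}_\alpha(\eta^{\hat\pi})-\mathrm{CVaR}_\alpha(\eta^E)\le\frac{CSH^2\ell^5}{(1-\alpha)N}.$$

The algorithm does not know $\alpha$. In expectation, it inherits every CVaR constraint that the expert satisfies on this cost, with an error of order $1/N$. At $\alpha=0$, the theorem gives the rate of [2] without assuming that the expert is Markov.

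### 3.2 Wasserstein PAC Guarantee

Theorem 1 averages over datasets. A deployed policy is trained on one dataset, so we also need to control its sampling error. Define

$$\mathcal J=\int_0^H\sqrt{F(x)(1-F(x))}\,dx\le H/2 .$$

**Theorem 2 (PAC distribution matching).** *For every MDP and every expert, with probability at least $1-\delta$,*

$$W_1(\eta^{\hat\pi},\eta^E)\le\varepsilon_N:=C\mathcal J\sqrt{\frac{\ln(2/\delta)}{N}}+\frac{CSH^2\ell^5}{N}.$$

*On this event, $|\mathrm{CVaR}_\alpha(\eta^{\hat\pi})-\mathrm{CVaR}_\alpha(\eta^E)|\le\varepsilon_N/(1-\alpha)$ for all $\alpha$ simultaneously. In particular, accuracy $\varepsilon$ in $W_1$ is reached with*

$$N=O\left(H^2\ln(2/\delta)/\varepsilon^2\right)+\tilde O\left(SH^2/\varepsilon\right).$$

The quantity $\mathcal J/\sqrt N$ is the standard bound for merely estimating $\eta^E$ from $N$ samples [18]. The unknown dynamics affect only the second term. The next result shows that both terms are necessary.

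**Theorem 3 (Minimax lower bounds).** *Let $S\ge3$, $|\mathcal A|\ge2$ and $H\ge2$. For every learner and every $N$, the following hold, even with known deterministic costs.*

*(a) For each $\delta<1/4$, there is an instance with known dynamics on which, with probability at least $\delta$,*

$$W_1(\eta^{\hat\pi},\eta^E)\ge\frac H4\min\left\{1,\sqrt{\frac{\ln(1/(4\delta))}N}\right\}.$$

*(b) There is an instance on which the expert pays zero cost and, with probability at least $1/6$,*

$$\mathrm{CVaR}_\alpha(\eta^{\hat\pi})\ge\frac H{576}\min\left\{1,\frac{SH}{(1-\alpha)N}\right\}\qquad\text{for all }\alpha\in[0,1).$$

*On this instance, $W_1(\eta^{\hat\pi},\eta^E)=\mathrm{CVaR}_0(\eta^{\hat\pi})$.*

Part (b) matches Theorem 1 in $S$, $H$, $N$ and $\alpha$, up to logarithms. Parts (a) and (b) together match Theorem 2, whose leading term is optimal in the worst case up to an absolute constant.

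## 4 Evaluation of the Bounds

The table compares the numbers of demonstrations needed for accuracy $\varepsilon$. The $W_1$ rows use a small constant failure probability. This is a comparison of proved bounds; we report no experiments.

| Result | Expert | Dynamics | Criterion | Demonstrations |
|---|---|---|---|---|
| Rajaraman et al. [2] | Markov | unknown | expected excess mean | $\tilde\Theta(SH^2/\varepsilon)$ |
| **Theorems 1 and 3** | arbitrary | unknown | expected excess CVaR | $\tilde\Theta(SH^2/((1-\alpha)\varepsilon))$ |
| RS-KT [5] | arbitrary | known | $W_1$ | $O(H^2/\varepsilon^2)$ |
| RS-BC [5] | arbitrary | unknown | $W_1$ | $\tilde O(SAH^6/\varepsilon^3)$ |
| **Theorems 2 and 3** | arbitrary | unknown | $W_1$ | $\tilde\Theta(H^2/\varepsilon^2+SH^2/\varepsilon)$ |

Compared with RS-BC, the action count disappears and the exponents of $H$ and $1/\varepsilon$ both fall. Once $\varepsilon$ is below $1/S$ by a polylogarithmic factor, knowing the dynamics saves at most a constant factor in the worst case.

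## 5 Conclusion and Future Work

We determined, up to logarithmic factors, the number of demonstrations needed to match an expert's return distribution without a model. We did the same for the expected excess CVaR, and one algorithm attains both rates. The constant $C_0$ and the factor $\ell^5$ have not been optimized. Our results concern a single observed cost. We leave open the optimal rates for several costs at once and for a cost hidden from the learner.

## References

[1] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

[2] N. Rajaraman, L. F. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

[3] D. J. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

[4] N. Bäuerle and J. Ott. Markov decision processes with Average-Value-at-Risk criteria. *Mathematical Methods of Operations Research*, 74, 2011.

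[5] F. Lazzati and A. M. Metelli. Imitation learning as return distribution matching. arXiv preprint, 2025.

[6] Z. Zhang, A. Ghosh and T. Lan. Tail-risk-safe Monte Carlo tree search under PAC-level guarantees. arXiv:2508.05441, 2025.

[7] A. Santara et al. RAIL: Risk-averse imitation learning. *AAMAS*, 2018.

[8] J. Lacotte, M. Ghavamzadeh, Y. Chow and M. Pavone. Risk-sensitive generative adversarial imitation learning. *AISTATS*, 2019.

[9] O. Bastani, Y. J. Ma, E. Shen and W. Xu. Regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2022.

[10] C. Chávez and Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.

[11] Y. Wan, Y. Li and X. Wu. Pessimistic offline policy learning under general risk functionals: A distributional approach. arXiv:2605.15620, 2026.

[12] R. Fonteneau, S. A. Murphy, L. Wehenkel and D. Ernst. Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*, 208, 2013.

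[13] T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

[14] A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz and R. Tedrake. Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior. *NeurIPS*, 2023.

[15] S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society*, 17, 2015.

[16] V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[17] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26, 2002.

[18] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 261, 2019.

[19] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

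[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

## Appendix A: Proof

Let $\mu$ be the law of an expert trajectory with its tie-breakers. We identify a step-$h$ cell $B$ with the set of trajectories whose step-$h$ key lies in $B$. The step-$h$ cell of $\tau$ is $B_h(\tau)$.

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $\|\cdot\|_{\mu,q}$ for the norm of $L^q(\mu)$, and $|\cdot|$ for the Euclidean norm. Inside the lemmas, the constants $C$ do not depend on $C_0$. We often use $\ell\ge3$, $8NH\le e^\ell$ and $N\ge 8C_0\ell^4H$.

Besides the standard Chernoff, Bernstein, Azuma–Hoeffding and Bretagnolle–Huber inequalities, we use two results.

* **Mecke's formula** [19, Theorem 4.1]. If $\Pi$ is a Poisson process with $\sigma$-finite intensity $\nu$, then $\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb E f(x,\Pi+\delta_x)\,\nu(dx)$ for nonnegative or integrable $f$. Here $\delta_x$ is a unit mass at $x$.
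* **Rosenthal's inequality** [20, Theorem 4.1]. For independent centered $Y_i$ and $q\ge2$,
$$\Big\|\sum_i Y_i\Big\|_q\le C\sqrt{q\sum_i\mathbb EY_i^2}+Cq\,\big\|\max_i|Y_i|\big\|_q .$$

### A.1 Proof of Theorem 1

We need four lemmas.

**Lemma 1 (Cell masses).** *With probability at least $1-\delta/(2N)$, we have $N'\le N/2$, and every step-$h$ cell satisfies*

$$k_h/N\le\mu(B)\le 8k_h/N\qquad(h=1,\dots,H).\tag{2}$$

*Proof.* Independent keys are almost surely distinct. Let $U$ be the $\mu$-mass below a random key. By exchangeability, $\mathbb EU^r=1/(r+1)$ for every integer $r\ge0$, so $U$ is uniform. A cell made of $j\in[k_h,2k_h]$ intervals therefore has mass distributed as the $j$-th smallest of $N/2$ uniform variables.

The lower bound in (2) fails with probability at most $\Pr[\mathrm{Bin}(N/2,k_h/N)\ge k_h]\le e^{-k/6}$. The upper bound fails with probability at most $\Pr[\mathrm{Bin}(N/2,8k_h/N)<2k_h]\le e^{-k/2}$. There are at most $NH$ cells, and $\Pr[N'>2n]\le e^{-N/12}$. A union bound proves the claim for large $C_0$. ∎

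From now on, fix cells satisfying (2) and let $D$ consist of $N'$ independent trajectories, without truncation. We restore the exceptional event of Lemma 1 at the end of each upper-bound proof.

**The ideal run.** Let $\Pi$ be a Poisson process of pairs $(\tau,v)$, with $v>0$ and intensity $\mu(d\tau)\,dv$. Regard $v$ as the initial clock of $\tau$. Let $D_z$ be the collection of trajectories with $v\le z$, with their clocks forgotten. We may take $D=D_n$. Given $D$, its clocks are independent and uniform on $[0,n]$, as in the algorithm.

The *ideal run* follows Algorithm 1 with two changes:

* It selects from all of $\Pi$.
* It draws the cost and next state from $P_h(\cdot\mid s_h(\tau_h),a_h(\tau_h))$.

The initial state, transitions and learner's tie-breakers are generated from fresh seeds independent of $\Pi$. Below, $X_h,\tau_h,\zeta_h,b_h$ refer to the ideal run. Put

$$\tilde G=b_{H+1},\qquad \xi_h=\mu(X_h)\zeta_h,\qquad \Xi=\sum_h\xi_h .$$

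**Lemma 2 (The ideal run is exact).** *The sequence $X_1,\tau_1,X_2,\tau_2,\dots$ is a Markov chain, and $\tau_h$ has conditional law $\mu(\cdot\mid X_h)$. The $\xi_h$ are independent standard exponentials, independent of this chain. Moreover, $\Pr[X_h=B]=\mu(B)$, $\tau_h\sim\mu$, and $\tilde G\sim\eta^E$.*

*Proof.* We use the argument of [15]. Suppose that, given the run up to $X_h$, the unused points with their current clocks have the law of $\Pi$. This holds for $h=1$.

The points in $X_h$ form a Poisson process of rate $\mu(X_h)$ on the half-line, with independent marks of law $\mu(\cdot\mid X_h)$. Its first arrival gives the stated conditional law of $(\tau_h,\xi_h)$. By the strong Markov property, removing this arrival and subtracting $\zeta_h$ leaves an independent copy of that process. The points outside $X_h$ are independent and unchanged. The supposition therefore holds at step $h+1$. Since $X_{h+1}$ depends only on $\tau_h$ and a fresh seed, the claims about the chain and the $\xi_h$ follow.

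The first key has the expert's law. If $\Pr[X_h=B]=\mu(B)$ for all $B$, then $\tau_h\sim\mu$. A fresh transition from $\tau_h$ then gives the expert's law of the next key, or of $G$ when $h=H$. ∎

For any trajectory $\tau$, define

$$Z_h(\tau)=\zeta_h\mathbf 1\{\tau\in X_h\},\qquad L_h(\tau)=\sum_{t\le h}Z_t(\tau).$$

Thus $L_h(\tau)$ is the amount that would have been subtracted from the clock of $\tau$ by step $h$. Lemma 2 and (2) give

$$\mathbb EZ_h(\tau)=1,\qquad \int Z_h\,d\mu=\xi_h,\qquad 0\le Z_h(\tau)\le N\xi_h .$$

Also define

$$\kappa(h,t)=\frac{2N}{k(1+|t-h|)},\qquad \Gamma=\frac{4N\ell}{k}=\frac{4N}{C_0\ell^3}.$$

The symmetric nonnegative matrix $\kappa$ has row sums at most $4N(1+\ln H)/k\le\Gamma$. Its operator norm is therefore at most $\Gamma$. Note also that $H\le\Gamma\le N/4$.

**Lemma 3 (Spreading).** *For $h\le t$, a step-$h$ cell $B$ and a step-$t$ cell $B'$,*

$$\Pr[X_t=B'\mid X_h=B]\le\kappa(h,t)\,\mu(B').\tag{3}$$

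*For every $\tau$, every $\lambda\in\mathbb R^H$ and every integer $r\ge1$,*

$$\mathbb E\Big(\sum_h\lambda_hZ_h(\tau)\Big)^2\le\Gamma|\lambda|^2,\qquad \mathbb E L_H(\tau)^r\le r!\,\Gamma^r .\tag{4}$$

*Proof.* The interval $[h,t]$ contains an integer $j$ with $\mathrm{low}(j)\ge(t-h+1)/2$. Every step-$j$ cell $B''$ has mass at least $1/\kappa(h,t)$. Hence

$$\Pr[X_t=B'\mid X_j=B'']\le\mu(B')/\mu(B'')\le\kappa(h,t)\mu(B').$$

Averaging over $X_j$ and using the Markov property proves (3).

For $h\neq t$, (3) gives $\mathbb E[Z_h(\tau)Z_t(\tau)]\le\kappa(h,t)$. For $h=t$, the expectation is $2/\mu(B_h(\tau))\le\kappa(h,h)$. This proves the first bound in (4).

Now let $h_1\le\dots\le h_r$ have multiplicities $r_1,r_2,\dots$. By (3) and the moments of the exponential law,

$$\mathbb E\prod_iZ_{h_i}(\tau)\le\Big(\prod_jr_j!\Big)\prod_{i<r}\kappa(h_i,h_{i+1}).$$

This tuple has $r!/\prod_j r_j!$ orderings. Summing gives $\mathbb EL_H(\tau)^r\le r!\,H\Gamma^{r-1}\le r!\,\Gamma^r$. ∎

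**Lemma 4 (The pool suffices).** *The expected number of selected points whose initial clock exceeds $n/4$ is*

$$\theta:=\int\mathbb E\,(L_H(\tau)-n/4)_+\,\mu(d\tau)\le e^{-40\ell^2}.$$

*Proof.* Add a point $(\tau,v)$ to $\Pi$. The run is unchanged until that point is selected. Thus, apart from null events,

$$(\tau,v)\text{ is selected at step }h\iff L_{h-1}(\tau)<v<L_h(\tau),\tag{5}$$

where $L$ is computed without the added point. Mecke's formula gives the identity for $\theta$.

By (4), $\mathbb E e^{L_H(\tau)/(2\Gamma)}\le2$. Since $x_+\le2\Gamma e^{x/(2\Gamma)}$,

$$\theta\le4\Gamma e^{-n/(8\Gamma)}\le e^{\ell-C_0\ell^3/128}.$$

This is at most $e^{-40\ell^2}$ for large $C_0$. ∎

**Transport cost.** Call a cell *mixed* if it contains keys with different states. Set $d(B)=H$ for a mixed cell. Otherwise, let $d(B)$ be the length of its range of budgets.

At each step, at most $S-1$ cells are mixed. For a fixed state, the budget ranges of its unmixed cells have disjoint interiors. Hence $\sum_Bd(B)\le2SH$, and

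$$\bar d_h:=\mathbb E\,d(X_h)\le\frac{16SHk_h}N,\qquad \sum_hk_h\le kH(1+\log_2H)\le2kH\ell.\tag{6}$$

Run the actual policy with the same clocks and seeds as the ideal run, and call its total cost $\hat G$. Let $\mathcal O$ be the event that the ideal run selects a point outside $D$. Then $\Pr[\mathcal O]\le\theta$.

Suppose that $\mathcal O$ does not occur and no $X_h$ is mixed. The two runs then make the same selections and transitions, and

$$\tilde G-\hat G=\sum_h\big(g_h(\tau_h)-b_h\big).$$

The $h$-th term is at most $d(X_h)$ in absolute value. In all other cases, $|\tilde G-\hat G|\le H$. Thus we always have

$$|\tilde G-\hat G|\le\sum_hd(X_h)+H\mathbf 1_{\mathcal O}.\tag{7}$$

Take expectations and use (6) and $\tilde G\sim\eta^E$. The exceptional event of Lemma 1 adds at most $H/N$. This proves the Wasserstein bound.

Concavity in (1) gives $\mathbb E\,\mathrm{CVaR}_\alpha(\eta^{\hat\pi})\le\mathrm{CVaR}_\alpha(\mathbb E\eta^{\hat\pi})$. The Lipschitz property finishes the proof. ∎

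### A.2 Proof of Theorem 2

For a family $K=(K_1,\dots,K_H)$ of bounded functions of a trajectory, put $\|K\|_\infty=\max_h\|K_h\|_\infty$ and

$$\psi(\tau)=\sum_hK_h(\tau)Z_h(\tau),\qquad M(K)=\sum_hK_h(\tau_h)-\int\psi\,d\mu .$$

We measure the influence of the data on the run by

$$\Lambda(z)=\sup_{\tau,\ |\lambda|\le1}\Big\|\mathbb E\Big[\sum_h\lambda_h(Z_h(\tau)-1)\,\Big|\,D_z\Big]\Big\|_\ell .$$

We need three more lemmas. Lemma 5 expresses sampling errors through $M(K)$. Lemma 6 bounds them in terms of $\Lambda$ for a smaller dataset. Lemma 7 applies both to $\Lambda$ itself.

Let $\mathcal F_h$ be the $\sigma$-field generated by an expert trajectory up to and including $(s_h,\omega_h,a_h)$. Let $\mathcal F_0$ be trivial, and let $\mathcal F_{H+1}$ contain the whole trajectory.

Given a bounded function $\phi$ and functions $f_h$ of the step-$h$ cell, consider

$$\Psi=\phi(\tilde G)+\sum_h\xi_hf_h(X_h).$$

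Define functions of a trajectory backwards from $V_{H+1}=\phi(G)$ by

$$Q_h=\mathbb E_\mu[V_{h+1}\mid\mathcal F_h],\qquad V_h=f_h(B)+\mathbb E_\mu[Q_h\mid B]\quad\text{on each step-}h\text{ cell }B.$$

For $Q_h$, we use the version obtained by integrating over one fresh transition and tie-breaker. This is valid for every expert, because the environment is Markov. Set $K_h=Q_h-V_h$ for $1\le h\le H$, and $e_h=V_h-Q_{h-1}$ for $1\le h\le H+1$.

**Lemma 5 (Martingale representation).** *Under $\mu$, the $e_h$ are martingale differences. We have $Q_0=\mathbb E\Psi$, and*

$$\mathbb E[\Psi-Q_0\mid\Pi]=\mathbb E[M(K)\mid\Pi],\tag{8}$$

$$\sum_hK_h=\phi(G)-Q_0-\sum_he_h,\tag{9}$$

$$\big\||K|\big\|_{\mu,2}^2+\Big\|\sum_he_h\Big\|_{\mu,2}^2=\operatorname{Var}\Psi.\tag{10}$$

*Proof.* The martingale property follows from the definition of $Q_h$, and (9) is a telescoping sum.

Along the ideal run, define

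$$\tilde e_h=V_h(X_h)-Q_{h-1}(\tau_{h-1}),\qquad \Delta_h=K_h(\tau_h)+\xi_hf_h(X_h).$$

Here $V_{H+1}(X_{H+1})$ means $\phi(\tilde G)$, and $Q_0$ is a constant. Since $\mathbb E_\mu[K_h\mid B]=-f_h(B)$, we have $M(K)=\sum_h\Delta_h$. Telescoping gives

$$\Psi-Q_0=\tilde e_1+\Delta_1+\tilde e_2+\dots+\Delta_H+\tilde e_{H+1}.$$

Each $\tilde e_h$ is centered given $\Pi$ and the earlier seeds. This proves (8).

By Lemma 2, the displayed terms are martingale differences in the filtration of the run. In particular, $Q_0=\mathbb E\Psi$. Their second moments satisfy

$$\mathbb E[\Delta_h^2\mid X_h]=\operatorname{Var}_\mu(K_h\mid X_h)+f_h(X_h)^2=\mathbb E_\mu[K_h^2\mid X_h].$$

Finally, $\tilde e_h$ has the law that $e_h$ has under $\mu$, since the initial key has the expert's law and each $\tau_{h-1}\sim\mu$. Orthogonality in the two martingales gives (10). ∎

**Lemma 6 (Decoupling a slice of the data).** *Let $m\ge\ell$, $n/4\le z-m<z\le n$ and $2\le q\le\ell$. For any bounded family $K$, put*

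$$w(\tau)=\Big|\sum_hK_h(\tau)\Big|+\Lambda(z-m)\,|K(\tau)|.$$

*Then*

$$\big\|\mathbb E[M(K)\mid D_z]\big\|_q\le C\sqrt{\frac qm}\,\|w\|_{\mu,2}+\frac{Cq}m\|w\|_{\mu,\ell}+\frac{\|K\|_\infty}{N^3}.$$

*Proof.* By scaling, assume $\|K\|_\infty=1$. Write $D_z=D'+D''$, where $D'=D_{z-m}$. The process $D''$ is Poisson with intensity $m\mu$ and is independent of $D'$. Define

$$u(\tau)=\mathbb E[\psi(\tau)\mid D'],\qquad I=\frac1m\sum_{\tau\in D''}u(\tau)-\int u\,d\mu,\qquad \mathcal E=\mathbb E[M(K)-I\mid D_z].$$

Only finitely many conditional expectations enter $u$, one for each cell. We show that $\mathcal E$ is negligible and then bound $I$.

*Step 1: an $L^1$ bound on $\mathcal E$.* Let $Y=Y(D_z)$ satisfy $|Y|\le1$, and put $\nabla_\tau Y=Y(D_z+\delta_\tau)-Y(D_z)$. Mecke's formula and (5) give

$$\mathbb E\Big[Y\sum_hK_h(\tau_h)\Big]=\int\sum_hK_h(\tau)\,\mathbb E\int_{L_{h-1}(\tau)}^{L_h(\tau)}Y\big(D_z+\mathbf 1_{\{v\le z\}}\delta_\tau\big)\,dv\ \mu(d\tau).$$

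Replacing the indicator by $1$ changes this expression by at most $2\theta$. Therefore

$$\Big|\mathbb E[YM(K)]-\int\mathbb E[\psi(\tau)\nabla_\tau Y]\,d\mu\Big|\le2\theta.\tag{11}$$

Make a second ideal run with the same seeds, replacing all points whose initial clocks exceed $z-m$ by an independent copy. Denote its quantities by $\psi^*$ and $\Xi^*$. The pair $(\psi^*,D')$ has the law of $(\psi,D')$ and is independent of $D''$. Thus $\mathbb E[\psi^*(\tau)\mid D',D'']=u(\tau)$. Mecke's formula for $D''$ now gives

$$\mathbb E[YI]=\int\mathbb E[u(\tau)\nabla_\tau Y]\,d\mu=\int\mathbb E[\psi^*(\tau)\nabla_\tau Y]\,d\mu.\tag{12}$$

The two runs agree unless one of them selects a point with initial clock above $z-m$. By Lemma 4, this has probability at most $2\theta$. Moreover, $\int|\psi-\psi^*|\,d\mu\le\Xi+\Xi^*$ and $\|\Xi\|_2\le\sqrt2H$. Cauchy–Schwarz yields

$$\mathbb E\int|\psi-\psi^*|\,d\mu\le4H\sqrt\theta.$$

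Combine this with (11), (12) and $|\nabla_\tau Y|\le2$. Taking the supremum over $Y$ gives

$$\|\mathcal E\|_1\le10H\sqrt\theta\le e^{-18\ell^2}.$$

*Step 2: an $L^\ell$ bound on $\mathcal E$.* Let $N''$ be the size of $D''$. Bernstein's inequality for a Poisson variable gives $\|N''-m\|_r\le C\sqrt{rm}$ for $2\le r\le2\ell$. We also have $\|\Xi\|_r\le rH$, and

$$|M(K)|\le H+\Xi,\qquad |I|\le(1+N''/m)\,N\,\mathbb E[\Xi\mid D'].$$

Since $N''$ is independent of $D'$, it follows that $\|\mathcal E\|_{2\ell}\le C\ell NH\le Ce^{2\ell}$. Interpolation with exponent $\vartheta=1/(2\ell-1)$ gives

$$\|\mathcal E\|_\ell\le\|\mathcal E\|_1^{\vartheta}\,\|\mathcal E\|_{2\ell}^{1-\vartheta}\le Ce^{-7\ell}\le N^{-3}.$$

*Step 3: a bound on $I$.* Condition on $D'$, so that $u$ is fixed, and put $\bar u=u-\int u\,d\mu$. Then

$$mI=\sum_{\tau\in D''}\bar u(\tau)+(N''-m)\int u\,d\mu .$$

The conditional $L^q$ norm of $\max_{\tau\in D''}|\bar u(\tau)|$ is at most

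$$\Big(m\int|\bar u|^\ell d\mu\Big)^{1/\ell}\le2e\|u\|_{\mu,\ell}.$$

Apply Rosenthal's inequality given $N''$, and then the Poisson moment bound from Step 2. This gives

$$\mathbb E\big[|I|^q\mid D'\big]^{1/q}\le C\sqrt{q/m}\,\|u\|_{\mu,2}+C(q/m)\|u\|_{\mu,\ell}.\tag{13}$$

By the definition of $\Lambda$, we have $\|u(\tau)\|_\ell\le w(\tau)$ for every $\tau$. Minkowski's integral inequality and Fubini's theorem give, respectively,

$$\big\|\|u\|_{\mu,2}\big\|_\ell\le\|w\|_{\mu,2},\qquad \big\|\|u\|_{\mu,\ell}\big\|_\ell\le\|w\|_{\mu,\ell}.$$

Take the $L^q$ norm of (13). The lemma follows from $\|\mathbb E[M(K)\mid D_z]\|_q\le\|I\|_q+\|\mathcal E\|_q$. ∎

**Lemma 7 (Contraction).** *We have $\Lambda(z)\le1$ for all $z\in[n/2,n]$.*

*Proof.* Fix a trajectory $\tau^\circ$ and a vector $\lambda$ with $|\lambda|\le1$. Apply Lemma 5 with

$$\phi=0,\qquad f_h(B)=\lambda_h\mathbf 1\{B=B_h(\tau^\circ)\}/\mu(B).$$

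Then $\Psi=\sum_h\lambda_hZ_h(\tau^\circ)$, and (4) gives $\mathbb E\Psi^2\le\Gamma$. By (9) and (10),

$$\big\||K|\big\|_{\mu,2}\le\sqrt\Gamma,\qquad \Big\|\sum_hK_h\Big\|_{\mu,2}\le\sqrt\Gamma .$$

Next put $\beta_h=\sum_{t\ge h}\kappa(h,t)|\lambda_t|$ and $\beta_{H+1}=0$. By (3), $|V_h|\le\beta_h$. The operator norm bound on $\kappa$ gives $|\beta|\le\Gamma$. Hence $|K(\tau)|\le2\Gamma$ for all $\tau$, $|e_h|\le2\beta_h$, and $|Q_0|\le\Gamma$. Applying the Azuma–Hoeffding inequality in (9) gives

$$\Big\|\sum_hK_h\Big\|_{\mu,\ell}\le C\sqrt\ell\,\Gamma .$$

Now use (8) and Lemma 6 with $q=\ell$, and take the supremum over $\tau^\circ$ and $\lambda$. For all $z$ and $m$ allowed in that lemma,

$$\Lambda(z)\le C\left(\sqrt{\frac{\ell\Gamma}m}+\frac{\ell^{3/2}\Gamma}m\right)\big(1+\Lambda(z-m)\big)+\frac{2\Gamma}{N^3}.$$

Choose $m=n/(16\ell)$. Then $m\ge\ell$ and $\Gamma/m=256/(C_0\ell^2)$. For large $C_0$,

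$$\Lambda(z)\le\tfrac14\Lambda(z-m)+\tfrac12 .$$

Starting from $z\ge n/2$, we can iterate $4\ell$ times without going below $n/4$. At every argument, $\Lambda\le H+N\|\Xi\|_\ell\le e^{2\ell}$. Therefore $\Lambda(z)\le\frac23+4^{-4\ell}e^{2\ell}\le1$. ∎

**Completing the proof.** Use Lemmas 6 and 7 with $z=n$ and $m=n/2$. For every bounded $K$ and $2\le q\le\ell$,

$$\big\|\mathbb E[M(K)\mid D]\big\|_q\le C\sqrt{\frac qN}\left(\Big\|\sum_hK_h\Big\|_{\mu,2}+\big\||K|\big\|_{\mu,2}\right)+\frac{C\ell}N\sum_h\|K_h\|_\infty.\tag{14}$$

Let $\tilde\eta$ be the conditional law of $\tilde G$ given $D$. We compare it first with the expert and then with the actual policy.

Apply Lemma 5 with $f_h=0$ and $\phi=\mathbf 1_{[0,x]}$. Then $|K_h|\le1$ and $\operatorname{Var}\Psi=F(x)(1-F(x))$. Equations (8)–(10) and (14) give

$$\big\|\tilde\eta([0,x])-F(x)\big\|_q\le C\sqrt{\frac{qF(x)(1-F(x))}N}+\frac{C\ell H}N .$$

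Integrating over $x$ and using Minkowski's inequality, we obtain

$$\big\|W_1(\tilde\eta,\eta^E)\big\|_q\le C\mathcal J\sqrt{q/N}+C\ell H^2/N.\tag{15}$$

Next fix $h$, take $K_h(\tau)=d(B_h(\tau))$, and set all other components of $K$ to zero. Then

$$d(X_h)=M(K)+\int K_hZ_h\,d\mu,\qquad \|K_h\|_{\mu,2}^2\le H\bar d_h.$$

Lemma 7 gives $\|\mathbb E[Z_h(\tau)\mid D]\|_\ell\le2$. By (14) and (6),

$$\big\|\mathbb E[d(X_h)\mid D]\big\|_\ell\le2\bar d_h+C\sqrt{\frac{\ell H\bar d_h}N}+\frac{C\ell H}N\le\frac{CSHk_h}N .$$

Also, $\|\Pr[\mathcal O\mid D]\|_\ell\le\theta^{1/\ell}\le1/N$. Given $D$, the variable $\hat G$ has law $\eta^{\hat\pi}$. Conditioning (7) on $D$ therefore yields

$$\big\|W_1(\eta^{\hat\pi},\tilde\eta)\big\|_\ell\le CSH^2\ell^5/N.\tag{16}$$

Add (15) and (16), with $q=\max\{2,\lceil\ln(2/\delta)\rceil\}\le\ell$. By Markov's inequality, $W_1(\eta^{\hat\pi},\eta^E)$ exceeds $e$ times the resulting bound with probability at most $e^{-q}\le\delta/2$. Lemma 1 accounts for at most another $\delta/2$. The CVaR statement follows from (1). ∎

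### A.3 Proof of Theorem 3

**Part (a).** Use one state, where one action costs $1$ and all others cost $0$. Put

$$\gamma=\tfrac14\min\left\{1,\sqrt{\ln(1/(4\delta))/N}\right\}.$$

Consider two experts that choose the costly action initially with probabilities $1/2+\gamma$ and $1/2-\gamma$. Otherwise they choose the same free action. Both repeat their first action throughout the episode.

Their cost laws are at distance $2\gamma H$. The Kullback–Leibler divergence between their datasets is at most $16N\gamma^2$. By the Bretagnolle–Huber inequality, any test between them errs under one of the two with probability at least $\frac14e^{-16N\gamma^2}\ge\delta$.

Apply this to the test that selects the expert whose cost law is closer to $\eta^{\hat\pi}$. Whenever that test errs, the learner's loss is at least $\gamma H$.

**Part (b).** We adapt the construction of [2] so that the costs reveal nothing about the safe actions. There are $S-2$ rare states, one common state and one absorbing trap. A step in the trap costs $1$, and every other step costs $0$. Put $p=1/(2\max\{N,SH\})$. The initial law $\rho$ gives mass $p$ to each rare state and the remainder to the common state.

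Let $H'=\lfloor H/2\rfloor$. For each rare state $s$ and each $h\le H'$, independently choose one of two fixed actions, uniformly at random, to be safe. The safe action redraws the state from $\rho$, and all other actions lead to the trap. At every other pair $(h,s)$ outside the trap, all actions redraw from $\rho$. The expert plays the safe action where there is one and a fixed action elsewhere, so it pays zero.

Let $U$ be the set of rare pairs $(h,s)$, with $h\le H'$, that appear in no demonstration. Each pair belongs to $U$ with probability $(1-p)^N\ge1/2$. Applying Markov's inequality to the number of observed pairs shows that, with probability at least $1/3$,

$$|U|\ge(S-2)H'/4\ge SH/36.$$

Condition on such data and on the returned policy. The safe actions on $U$ remain independent and uniform. Pair each instance with the equally likely instance obtained by switching all of them.

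Run the policy in both instances, using the same private randomness and the same sequence of draws from $\rho$. Since $p|U|\le1$, this sequence meets $U$ with probability at least

$$1-e^{-p|U|}\ge p|U|/2.$$

On that event, the policy enters the trap by step $H'+1$ in at least one instance. Either it was trapped earlier in both, or it plays the same action in both at the first pair in $U$.

In at least one instance of every pair, the probability of being trapped by step $H'+1$ is therefore at least

$$p|U|/4\ge p_0:=\tfrac1{288}\min\{1,SH/N\}.$$

Averaging over the prior gives a fixed instance on which the learned policy has this property with probability at least $1/6$. Each such trapped episode costs at least $H/2$. Hence, for every $\alpha$,

$$\mathrm{CVaR}_\alpha(\eta^{\hat\pi})\ge\frac H2\min\left\{1,\frac{p_0}{1-\alpha}\right\}\ge\frac H{576}\min\left\{1,\frac{SH}{(1-\alpha)N}\right\}.$$

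Finally, $\eta^E$ is a point mass at zero. Thus $W_1(\eta^{\hat\pi},\eta^E)$ equals the learner's mean cost, which is $\mathrm{CVaR}_0(\eta^{\hat\pi})$. ∎
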